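\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Entropy Plus Dimension: Learning Arbitrary Classes of\\ Bounded-Rank Quantum Channels in Diamond Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an unknown member of any known set of $M$ quantum channels with input dimension $d_A$ and Choi rank at most $r$ can be learned to diamond distance $\eps$ with $\tO\big((\log M+d_A)/\eps^2+r^2/\eps^4\big)$ adaptive queries, whatever the output dimension. The general bound available so far was the product $O(d_A\log M/\eps^2)$. Consequently, at constant accuracy, every separated ensemble with $\log M\ge d_A+r^2$ costs $\log M$ queries, up to factors polylogarithmic in the dimensions. For $d$-dimensional unitaries we obtain $\tO((\log M+d)/\eps)$ queries without using inverses. We also show that the ensemble lower bound of Oufkir and Girardi, optimised over sub-ensembles, is tight for every separated ensemble of unitaries, up to polylogarithmic factors and an additive $d/\eps$. None of the three terms in the general bound can be removed, and adaptivity is necessary. Whether $r^2/\eps^4$ can be lowered to $r^2/\eps^2$ remains open.
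\end{abstract}

\section{Introduction}\label{sec:intro}

An arbitrary channel with input dimension $d_A$, output dimension $d_B$ and Choi rank $r$ can be learned to diamond distance $\eps$ from $O(d_Ad_Br/\eps^2)$ parallel queries \cite{MB,CYZ}. Oufkir and Girardi \cite{OG} proved lower bounds with near-optimal dependence on $\eps$, and later work determined the complexity for all values of the parameters \cite{CGO,HLY,CO}. These results concern the set of \emph{all} channels of a given size. The general lower bound of \cite{OG} has a wider scope. For \emph{any} $M$ channels that are pairwise far in diamond distance and have $\eta$-close Stinespring isometries, it gives
\begin{equation}\label{eq:OG}
N=\Omega\left(\frac{\log M}{\eta\log(d_Br/\eta)}\right).
\end{equation}
It is natural to ask whether this bound has a converse. Does the entropy $\log M$ of a class determine the cost of learning it in diamond distance, without any symmetry or other structure?

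To our knowledge, the best upper bound for an arbitrary class comes from applying state identification \cite{HW} to Choi states. This gives $O(d_A\log M/\eps^2)$, because two channels may differ on a single input direction, which has weight $1/d_A$ in the Choi state. Our main result (Theorem~\ref{thm:main}) replaces the product by a sum:
\begin{equation}\label{eq:main}
N=\tO\left(\frac{\log M+d_A}{\eps^2}+\frac{r^2}{\eps^4}\right)
\end{equation}
queries suffice for every class of $M$ channels of Choi rank at most $r$. Here $\tO$ hides a fixed power of $\log(d_Ar/\eps)$. The learner queries only the channel, and has no access to its environment or to an inverse. We draw three consequences.
\begin{itemize}
\item At constant accuracy, every separated ensemble with $\log M\ge d_A+r^2$ has query complexity $\log M$, up to polylogarithmic factors in the dimensions (Corollary~\ref{cor:converse}).
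\item For unitaries the cost is $\tO((\log M+d)/\eps)$. Moreover, the best bound that \eqref{eq:OG} gives on a sub-ensemble is tight for every separated ensemble of unitaries, up to polylogarithmic factors and an additive $d/\eps$ (Theorem~\ref{thm:unitary}).
\item For a continuous family with $m$ parameters, in the sense of covering numbers, $m$ takes the place of $\log M$ (Corollary~\ref{cor:param}).
\end{itemize}
The term $\log M/\eps^2$ is necessary by \cite{OG}. Theorem~\ref{thm:lower} shows that $d_A/\eps^2$ and $r^2/\eps^2$ queries can be necessary as well, and that parallel algorithms cannot avoid the product $d_A\log M$. The power of the logarithm in \eqref{eq:main} is large and we have not optimised it. We bound queries only, and the algorithm is not computationally efficient.

The proof consists of two steps. In the first, we find a member $V_y$ of the class that agrees with the unknown dilation $V$ on an average input. We then turn channel queries into noisy matrix--vector products with an overlap operator of the form $V_y^\dagger T^\dagger V$, where $T$ acts on the environment. This operator maps the input space to itself, so it can be iterated. In the second step, the iteration amplifies the input directions on which $V_y$ is wrong. An amplified vector comes from a set of small entropy and can therefore be denoised. The Jacobian of the denoiser reveals a small subspace containing most of the wrong directions, even when these far outnumber the sampled vectors. After a few such subspaces are removed, the reference is correct \emph{in operator norm} on half of the input space, and we recurse on the other half.

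Earlier work on restricted classes treats, among others, covariant channels \cite{YOPG}, Pauli-sparse unitaries \cite{HH} and Boolean oracles \cite{Kothari}. For unitaries made of $\mathsf G$ gates on $n$ qubits, Zhao et al.\ \cite{Zhao} proved the product bound $\tO(2^n\mathsf G/\eps)$; see \cite{HLS} for finite sets of unitaries. Amsel et al.\ \cite{Amsel} learn finite families of matrices in Frobenius norm from noiseless products. Our algorithm borrows the random Stinespring superchannel \cite{GMZ,Yoshida}, the removal of controls \cite{SMM,TW}, linear combinations of unitaries \cite{CW}, the noisy power method \cite{HP}, Stein's identity for convex least squares \cite{Stein,MW}, and the bootstrap of \cite{HKOT}. Sequential access to one fixed dilation is expensive to simulate in general \cite{Cheng,Goldin}, and we do not simulate it.

The rest of this section fixes the notation. Section~\ref{sec:products} carries out the first step and Section~\ref{sec:halving} the second. Section~\ref{sec:main} contains the main theorems. The proofs of three lemmas and of the lower bounds are deferred to the Appendix.

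\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $\re X=(X+X^\dagger)/2$. A contraction is an operator of norm at most one. The projector onto a subspace $S$ is $\Pi_S$, and $\Pi_S^\perp=I-\Pi_S$. The number of singular values of $X$ that exceed $a$ is $\rk_a(X)$. By Weyl's inequalities,
\begin{equation}\label{eq:weyl}
\rk_{a+a'}(X+X')\le \rk_a(X)+\rk_{a'}(X').
\end{equation}
A standard Gaussian vector in $\C^n$ has density $\pi^{-n}e^{-\|g\|^2}$, and all our Gaussian vectors are circularly symmetric. The letters $g$ and $G$ denote fresh standard Gaussian vectors and matrices.

\subsection{Classes of channels and the coherent query model}

A class $\cC=\{\Phi_x\}_{x\in[M]}$, with $M\ge2$, is a known list of channels from $\cH_A$ to $\cH_B$ of Choi rank at most $r$. We may assume $r\le d_Ad_B$. We fix Stinespring isometries $V_x:\cH_A\to\cH_B\otimes\cH_E$ with $\dim\cH_E=r$, and we drop the index $x$ for the true channel. Operators on $\cH_E$ are tacitly tensored with the identity. The class is a \emph{$2\eps$-separated ensemble} if $\|\Phi_x-\Phi_y\|_\diamond>2\eps$ for all $x\neq y$.

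As in \cite{OG}, an algorithm may place arbitrary quantum operations between its queries, including measurements and classical feedback. Let $N(\cC,\eps)$ be the least number of queries with which an algorithm outputs, for every $\Phi\in\cC$, an estimate within diamond distance $\eps$ with probability at least $2/3$.

\subsection{Results used from the literature}

\begin{thm}[Random Stinespring superchannel \cite{GMZ,Yoshida}]\label{thm:dilation}
For every $n$ there is a circuit that makes $n$ parallel queries to any channel of Choi rank at most $r$, with dilation $V$, and implements the isometry $(RV)^{\otimes n}$ averaged over a Haar-random unitary $R$ on $\cH_E$.
\end{thm}

\begin{thm}[{\cite[Theorem 1]{OG}}]\label{thm:OG}
Let $\eps,\eta\in(0,1/2)$. If a $2\eps$-separated ensemble $\cC$ of $M\ge3$ channels has dilations with $\|V_x-V_y\|\le\eta$ for all $x,y$, then
\[
N(\cC,\eps)\ge\frac{(2/3)\log M-\log 2}{4\eta\log(d_Br/\eta)}.
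\]
\end{thm}

For large $\eta$ we use a dimension count in the manner of \cite{GMZ}. The final vector of a purified algorithm is a homogeneous polynomial of degree $N$ in the entries of $V$. It thus lies in a fixed space of dimension at most $(d_Ad_Br)^N$, and every $2\eps$-separated ensemble satisfies
\begin{equation}\label{eq:count}
(d_Ad_Br)^{N(\cC,\eps)}\ge 2M/3 .
\end{equation}
Finally, the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}, applied to Hermitian dilations, shows that i.i.d.\ $n\times n$ contractions $X_1,\dots,X_q$ obey
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\Big\|\frac1q\sum_{a=1}^qX_a-\E X_1\Big\|\ge u\Big)\le 2n\,e^{-qu^2/32}.
\end{equation}

\section{From channel queries to noisy matrix products}\label{sec:products}

Fix $\eps\in(0,1/2)$ and a sufficiently small universal constant $c_0>0$, and set
\begin{equation}\label{eq:params}
\ell=2\Big\lceil\log_2\frac{d_Ar}{\eps}\Big\rceil+30,\qquad
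\nu=c_0\ell^{-15},\qquad
\tau=\Big(\frac{\eps}{50\ell^2}\Big)^2,\qquad
\alpha=\frac{\nu^3\tau}{8}.
\end{equation}
Thus $1/\nu=\tO(1)$, while $1/\tau$ and $1/\alpha$ are $\tO(\eps^{-2})$. The implicit constants in our failure probabilities do not depend on $c_0$.

\subsection{Batches and probes}

A \emph{batch} with $n$ \emph{slots} consists of $n$ parallel uses of the isometry
\[
1\oplus RV:\ \C\oplus\cH_A\to\C\oplus(\cH_B\otimes\cH_E).
\]
The unknown unitary $R$ is Haar-random, common to the slots of the batch, and independent between batches. The summand $\C$ represents an empty slot. It lets us apply $RV$ under the control of another register.

\begin{lemma}\label{lem:batch}
A batch with $n$ slots can be implemented with $n$ queries.
\end{lemma}

\begin{proof}
We adapt \cite{SMM,TW}. Encode the emptiness of each slot in a qubit, fill the empty slots with a fixed unit vector $a\in\cH_A$, and apply Theorem~\ref{thm:dilation}. Controlled on the qubits, move the outputs of the empty slots to the first positions of a junk register, and write their number $j$ in a counter. The counter and the junk hold $\ket j\otimes(RVa)^{\otimes j}$, padded with blanks. This vector depends on the qubits only through $j$, so discarding it dephases $j$. Dephasing $j$ is the same as multiplying $R$ by a uniform phase, which preserves the Haar measure.
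\end{proof}

Consider a circuit that uses known operations and one slot from each of several batches. Condition on the unitaries $R$ and on any classical data that select the known operations. The circuit is then an isometry $\widetilde P$. Let $P$ be the component of $\widetilde P$ in a known output subspace. By adding flag qubits, we may include known contractions as factors of $P$. For a known vector $v$, a \emph{probe} returns
\begin{equation}\label{eq:probe}
Pv+g .
\end{equation}
To realise it, prepare the coherent state $\ket{\mathrm{coh}(v)}=e^{-\|v\|^2/2}\bigoplus_{n\ge0}v^{\otimes n}/\sqrt{n!}$ in a row of registers, leaving the unused registers empty. Run the circuit on every occupied register. The result is $\ket{\mathrm{coh}(\widetilde Pv)}$. Now perform the heterodyne measurement, whose density is proportional to $\ket{\mathrm{coh}(z)}\bra{\mathrm{coh}(z)}$. Since $|\langle\mathrm{coh}(z)|\mathrm{coh}(w)\rangle|^2=e^{-\|z-w\|^2}$, the outcome is $\widetilde Pv+g$, and projecting it gives \eqref{eq:probe}. Probing $P\otimes I$ returns $PY+G$ for a known matrix $Y$. Probes may share a batch, and their noises are independent.

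The number of occupied registers is Poisson with mean $\|v\|^2$, so it exceeds $2\|v\|^2+u$ with probability at most $e^{-u}$. Truncating there changes the state by at most $e^{-u/2}$ in trace distance. Our algorithm makes $\tO(\eps^{-2})$ probes. Hence some $u=O(\ell)$ makes the total effect on its output distribution at most $1/100$. From now on we analyse exact probes, and charge each one $2\|v\|^2+O(\ell)$ slots in every batch that it uses.

We process probes by least squares. The following standard bound is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:ls}
Let $\Theta$ be a compact subset of a union of $M'$ subspaces of dimension at most $k$. If $\hat\theta\in\Theta$ is nearest to $\theta+g/\lambda$, then
\[
\|\hat\theta-\theta\|_2\le\dist(\theta,\Theta)+2\zeta/\lambda,\qquad\text{where}\quad \E\zeta^2\le2(k+1+\log M').
\]
\end{lemma}

\subsection{The overlap operator}

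Fix a known subspace $S\subseteq\cH_A$ of dimension $K\ge1$. Let $\psi_x$ be the unit vector obtained by applying $V_x$ to one half of a maximally entangled state on $S\otimes S$. We regard it as a matrix whose $r$ rows are indexed by the environment.

We first choose a \emph{reference} $y$. One probe returns $R\psi+G/\lambda$. Apply Lemma~\ref{lem:ls} to the set $\Theta=\{R'\psi_x:R'\text{ unitary},\,x\in[M]\}$, with $k=r^2$ and $\lambda^2=16(r^2+1+\log M)/(\alpha\nu)$. By Markov's inequality, except with probability $\nu$, the resulting index $y$ satisfies
\begin{equation}\label{eq:ref}
\min_{R'}\|\psi-R'\psi_y\|_2^2\le\alpha/2 .
\end{equation}
This costs $\tO((\log M+r^2)/\eps^2)$ queries.

Given $S$ and $y$, we \emph{calibrate} a later batch as follows. Use some of its slots to sample $Z=R\psi+G/\lambda$, now with $\lambda^2=16(r^2+1)/\alpha$. Let $\hat R$ be the unitary polar factor of $Z\psi_y^\dagger$, completed Haar-randomly on the kernel. It minimises $\|Z-\hat R\psi_y\|_2$ over unitaries. By unitary invariance of $G$, the law of $U=R^\dagger\hat R$ does not depend on $R$. Define
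\begin{equation}\label{eq:Gamma}
T_x=\E[\,U\mid\Phi=\Phi_x\,],\qquad \Gamma_x=\Pi_SV_y^\dagger T_x^\dagger V_x\Pi_S .
\end{equation}
We view $\Gamma_x$ as an operator on $S$. Both $T_x$ and $\Gamma_x$ are contractions, and both are determined by $S$, $y$ and $x$. So the true $\Gamma$ belongs to a known list of $M$ operators.

If \eqref{eq:ref} holds, Lemma~\ref{lem:ls} with $M'=1$ gives $\E\|\psi-U\psi_y\|_2^2\le\alpha+16(r^2+1)/\lambda^2=2\alpha$. Therefore
\begin{equation}\label{eq:avg}
\frac1K\Tr(I-\re\Gamma)=\frac12\,\E\|\psi-U\psi_y\|_2^2\le\alpha .
\end{equation}

A calibration can be very inaccurate on environment directions that $\psi_y$ barely occupies. The next lemma shows that this does no harm, because averaging gives access to the fixed operator $\Gamma$ in operator norm.

\begin{lemma}\label{lem:product}
Let $Q$ be a known unitary on $S$, let $H\subseteq S$ be a known subspace, and let $\Gamma'$ be the compression of $Q^\dagger\Gamma$ to $H$. Let $p(z)=\sum_{m=0}^Lp_mz^m$ with $\sum_m|p_m|\le1$, and let $Y$ be a known matrix with columns in $H$. With
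\[
\tO\big(L\,(\|Y\|_2^2+r^2/\eps^2)\big)
\]
queries one can sample $\hat PY+G$. Here $\hat P$ is a random contraction, independent of $G$, whose law does not depend on $Y$. Except with probability $\nu$, it satisfies $\|\hat P-p(\Gamma')\|\le\nu/4$.
\end{lemma}

\begin{proof}
Use $qL$ calibrated batches, indexed by $(a,m)\in[q]\times[L]$. If a slot with input in $H$ is followed by the known contraction $\Pi_HQ^\dagger\Pi_SV_y^\dagger\hat R^\dagger$, it applies
\[
\Gamma^{(a,m)}=\Pi_HQ^\dagger\Pi_SV_y^\dagger U^\dagger V\Pi_H .
\]
These are i.i.d.\ contractions with mean $\Gamma'$. Prepare an index register with amplitudes proportional to $\sqrt{|p_m|/q}$ on $\ket{a,m}$, for $0\le m\le L$. Controlled on it, apply $\Gamma^{(a,1)},\dots,\Gamma^{(a,m)}$ and the phase of $p_m$. Then project the index register onto its initial state. Up to a known factor at least one, which we scale away, this applies \cite{CW}
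\[
\hat P=\frac1q\sum_{a=1}^q\ \sum_{m=0}^Lp_m\,\Gamma^{(a,m)}\cdots\Gamma^{(a,1)} .
\]
The $q$ inner sums are i.i.d.\ contractions with mean $p(\Gamma')$. By \eqref{eq:hoeffding}, the stated accuracy is reached with $q=\tO(1)$. We probe this circuit with $Y$. Each batch needs $\tO(\|Y\|_2^2+1)$ slots for that probe and $\tO(r^2/\eps^2)$ slots for its calibration.
\end{proof}

\section{Halving the input dimension}\label{sec:halving}

In this section we turn the average-case bound \eqref{eq:avg} into an operator-norm bound on half of $S$. We need two lemmas. The first removes the coherent part of the discrepancy between $\Gamma$ and $I$ on most directions. By \eqref{eq:avg} that part has typical size at most of order $\sqrt\alpha$, whereas we need it to be smaller than $\tau$.

\begin{lemma}\label{lem:align}
Assume \eqref{eq:avg}. With $\tO(\log M/\eps^2+r^2/\eps^4)$ queries, and except with probability $\nu^{1/3}$, one can find a unitary $Q$ on $S$ such that
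\[
\rk_{\nu\tau}(I-Q^\dagger\Gamma)\le\nu K .
\]
\end{lemma}

The proof is in Appendix~\ref{app:align}. The second lemma is classical. It locates most of a Gaussian covariance from $s$ samples, where $s$ may be far smaller than the rank of the covariance.

\begin{lemma}\label{lem:container}
Let $L_1,\dots,L_M$ be subspaces of dimension at most $\nu K$ of a Hilbert space $H$, and let $s\ge\log M/(\nu K)$. There is a map that assigns a subspace $C\subseteq H$ to each matrix $Y$ with $s$ columns in $H$, with the following property. Suppose that $Y=X+G$, where $X$ is independent of $G$ and has independent centred Gaussian columns of covariance $\Sigma$. Suppose also that
\[
\Tr\Sigma\le32K\qquad\text{and}\qquad\min_x\Tr\Pi_{L_x}^\perp\Sigma\le32\nu^2K .
\]
Then $\E\dim C=O(\nu^{1/3}K)$ and $\E\Tr\Pi_C^\perp\Sigma=O(\nu^{1/3}K)$.
\end{lemma}

The map does not depend on $\Sigma$. It is constructed in Appendix~\ref{app:gauss}.

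\begin{prop}\label{prop:halving}
Let $S\subseteq\cH_A$ be a known subspace of dimension $K\ge1$. With the number of queries in \eqref{eq:main}, and except with probability $O(\ell^4\nu^{1/3})$, one can find an index $y$, a unitary $Q$ on $S$ and a subspace $H\subseteq S$ such that
\[
\dim H\ge K/2\qquad\text{and}\qquad\|(V-TV_yQ)\Pi_H\|\le5\ell\sqrt\tau .
\]
Here $T$ is the contraction \eqref{eq:Gamma} associated with $S$, $y$ and the true channel.
\end{prop}

\begin{proof}
Choose $y$ as in \eqref{eq:ref} and $Q$ as in Lemma~\ref{lem:align}. Put
\[
\Delta=I-Q^\dagger\Gamma,\qquad D=\re\Delta ,
\]
so that $0\le D\le2I$. On $S$ the map $TV_yQ$ is a contraction and $(TV_yQ)^\dagger V=Q^\dagger\Gamma$. Hence
\begin{equation}\label{eq:D}
(V-TV_yQ)^\dagger(V-TV_yQ)\le2D\quad\text{on }S .
\end{equation}
It therefore suffices to find a large subspace $H$ with $\|\Pi_HD^{1/2}\|\le3\ell\sqrt\tau$.

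\medskip\noindent\textbf{The filter.}
For a subspace $H_t\subseteq S$ with projector $\Pi_t$, let $\Delta_t$ be the compression of $\Delta$ to $H_t$, and define on $H_t$
\[
F_t=\Delta_t(\Delta_t+\tau)^{-1},\qquad N_t=I-F_t=\tau(\Delta_t+\tau)^{-1}.
\]
Since $\re\Delta_t\ge0$, we have $\|(\Delta_t+\tau)v\|^2\ge\|\Delta_tv\|^2+\tau^2\|v\|^2$. So $F_t$ and $N_t$ are well-defined contractions. From $F_t=\Delta_tN_t/\tau$ and Lemma~\ref{lem:align} we get
\begin{equation}\label{eq:lowrank}
\rk_\nu(F_t)\le\nu K .
\end{equation}
Moreover, $N_t\Pi_tD\Pi_tN_t^\dagger=\re(N_t\Delta_tN_t^\dagger)=\tau\re(F_tN_t^\dagger)\le\tau I$, which means that
\begin{equation}\label{eq:fix}
\|F_t\Pi_tD^{1/2}-\Pi_tD^{1/2}\|\le\sqrt\tau .
\end{equation}
Thus $F_t$ nearly annihilates most directions, yet nearly fixes the part of the discrepancy that remains in $H_t$. We compress $\Delta$ before filtering it precisely in order to have \eqref{eq:fix}. No normality of $\Delta$ is needed.

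With $\Gamma'=I-\Delta_t$ we can expand
\[
F_t=I-\frac{\tau}{1+\tau}\sum_{m\ge0}\frac{\Gamma'^{\,m}}{(1+\tau)^m}.
\]
The coefficients have absolute sum at most $2$, and truncation at degree $O(\tau^{-1}\log(1/\nu))$ causes an error of at most $\nu/2$. Apply Lemma~\ref{lem:product} to half of the truncated series and to the matrix $4Y$. It returns $2\hat F_tY+G$, where $\|\hat F_t\|\le2$ and, except with probability $\nu$,
\begin{equation}\label{eq:Fhat}
\|\hat F_t-F_t\|\le\nu .
\end{equation}

\medskip\noindent\textbf{One sweep.}
Let $s=\lceil\log M/(\nu K)\rceil$. A sweep starts from a subspace $H_0\subseteq S$ and from independent standard Gaussian matrices $Y^{(0)},\dots,Y^{(\ell-1)}$, each with $s$ columns in $H_0$. For $t=0,\dots,\ell-1$ it does the following.
\begin{enumerate}
\item With a single call to Lemma~\ref{lem:product}, replace $Y^{(b)}$ by $2\hat F_tY^{(b)}+G^{(b)}$ for all $b\ge t$.
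\item For each $x$, compute $F_t$ with $\Gamma_x$ in place of $\Gamma$, and let $L_x$ be the span of its top $\lfloor\nu K\rfloor$ left singular vectors. Apply the map of Lemma~\ref{lem:container} to $Y^{(t)}$, obtaining $C_t\subseteq H_t$.
\item Set $H_{t+1}=H_t\ominus C_t$. Discard $Y^{(t)}$ and project the other matrices onto $H_{t+1}$.
\end{enumerate}
Condition on everything before the sweep, on $\hat F_0,\dots,\hat F_{t-1}$, and on the discarded matrices. We claim that at the start of step $t$ the remaining columns are independent centred Gaussians with covariance $\Sigma_t$, where
\begin{equation}\label{eq:cov}
\Sigma_0=\Pi_0,\qquad\Sigma_{t+1}=\Pi_{t+1}\big(4\hat F_t\Sigma_t\hat F_t^\dagger+I\big)\Pi_{t+1}.
\end{equation}
This follows by induction. The law of $\hat F_t$ does not depend on the remaining columns. Given $\hat F_t$, the subspace $H_{t+1}$ depends only on the matrix being discarded, which is independent of the others.

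Suppose that $\Tr\Sigma_t\le2K$ and that \eqref{eq:Fhat} holds. Then $\Sigma=4\hat F_t\Sigma_t\hat F_t^\dagger$ has trace at most $32K$. For the true index $x$, equations \eqref{eq:lowrank} and \eqref{eq:Fhat} give $\|\Pi_{L_x}^\perp\hat F_t\|\le2\nu$, and so $\Tr\Pi_{L_x}^\perp\Sigma\le32\nu^2K$. Lemma~\ref{lem:container} and Markov's inequality show that, except with probability $O(\ell^2\nu^{1/3})$,
\begin{equation}\label{eq:good}
\dim C_t\le\frac{K}{2\ell^2}\qquad\text{and}\qquad\Tr\Pi_{t+1}\Sigma\le K .
\end{equation}
The second inequality restores the bound $\Tr\Sigma_{t+1}\le2K$.

Assume that \eqref{eq:Fhat} and \eqref{eq:good} hold at every step. Consider the products
\[
\mathsf F=\Pi_\ell F_{\ell-1}\cdots\Pi_1F_0,\qquad\hat{\mathsf F}=\Pi_\ell\hat F_{\ell-1}\cdots\Pi_1\hat F_0 .
\]
By \eqref{eq:cov} we have $\Sigma_\ell\ge4^\ell\,\hat{\mathsf F}\hat{\mathsf F}^\dagger$, so $\|\hat{\mathsf F}\|\le2^{-\ell}\sqrt{2K}\le1/4$. Also $\|\hat{\mathsf F}-\mathsf F\|\le(1+\nu)^\ell-1\le1/4$. Hence $\|\mathsf F\|\le1/2$.

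On the other hand, the subspaces are nested, so \eqref{eq:fix} gives $\|\Pi_{t+1}F_t\Pi_tD^{1/2}-\Pi_{t+1}D^{1/2}\|\le\sqrt\tau$. All factors of $\mathsf F$ are contractions, and telescoping yields $\|\mathsf F\,\Pi_0D^{1/2}-\Pi_\ell D^{1/2}\|\le\ell\sqrt\tau$. We conclude that
\begin{equation}\label{eq:contract}
\|\Pi_\ell D^{1/2}\|\le\tfrac12\|\Pi_0D^{1/2}\|+\ell\sqrt\tau .
\end{equation}

\medskip\noindent\textbf{Repeating the sweep.}
Run $\ell$ sweeps. The first starts from $S$, and each later one starts from the final subspace of its predecessor. Let $H$ be the last subspace. By \eqref{eq:good}, the $\ell^2$ steps remove at most $K/2$ dimensions. By \eqref{eq:contract} and \eqref{eq:params},
\[
\|\Pi_HD^{1/2}\|\le2^{-\ell}\sqrt2+2\ell\sqrt\tau\le3\ell\sqrt\tau .
\]
Together with \eqref{eq:D}, this proves the error bound.

It remains to count queries. While $\Tr\Sigma_t\le2K$, the total squared Frobenius norm of the current matrices has mean at most $2\ell Ks$. It exceeds $Ks/\nu=\tO(d_A+\log M)$ with probability at most $2\ell\nu$. We abort if this happens, or if $\dim C_t$ violates \eqref{eq:good}. Each of the $\ell^2$ calls to Lemma~\ref{lem:product} has degree $\tO(\eps^{-2})$, so its cost is within \eqref{eq:main}. A union bound over the steps, applied to the process without aborts, gives the stated failure probability.
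\end{proof}

\section{Bounds for arbitrary classes}\label{sec:main}

We can now prove the main result.

\begin{thm}[General upper bound]\label{thm:main}
Let $\eps\in(0,1/2)$, and let $\cC$ be any class of $M$ channels with input dimension $d_A$ and Choi rank at most $r$. There is a coherent algorithm that, for every $\Phi\in\cC$, outputs with probability at least $9/10$ a member of $\cC$ within diamond distance $\eps$ of $\Phi$. It uses
\[
\left(\frac{\log M+d_A}{\eps^2}+\frac{r^2}{\eps^4}\right)\cdot\log^{O(1)}\frac{4d_Ar}{\eps}
\]
queries. For $r=1$ the term $r^2/\eps^4$ can be omitted.
\end{thm}

\begin{proof}
Put $S_1=\cH_A$. As long as $S_i\neq\{0\}$, apply Proposition~\ref{prop:halving} to $S_i$. Call its outputs $y_i$, $Q_i$, $H^{(i)}$, write $T^{(i)}$ for the associated contraction, and set $S_{i+1}=S_i\ominus H^{(i)}$. There are at most $\log_2d_A+1\le\ell$ rounds, and $\cH_A=\bigoplus_iH^{(i)}$. Except with probability $O(\ell^5\nu^{1/3})=O(c_0^{1/3})$,
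\begin{equation}\label{eq:glue}
\Big\|V-\sum_iT^{(i)}V_{y_i}Q_i\Pi_{H^{(i)}}\Big\|\le5\ell^2\sqrt\tau=\frac{\eps}{10}.
\end{equation}

The $r\times r$ matrices $T^{(i)}$ are still unknown. They determine the coherences between the subspaces $H^{(i)}$, so they must be estimated in a common basis of the environment. Take one last batch, with unitary $R$. For each $i$, perform in this batch $q$ independent calibrations for the pair $(S_i,y_i)$, and let $\bar R_i$ be the average of their outcomes. Given $R$, the outcomes are i.i.d.\ unitaries with mean $RT^{(i)}$. By \eqref{eq:hoeffding}, some $q=\tO(\eps^{-2})$ ensures that $\|\bar R_i-RT^{(i)}\|\le\eps/(10\ell)$ for all $i$, except with probability $1/100$. This batch has $\tO(r^2/\eps^4)$ slots.

By \eqref{eq:glue}, the known operator $\hat V=\sum_i\bar R_iV_{y_i}Q_i\Pi_{H^{(i)}}$ satisfies $\|\hat V-RV\|\le\eps/5$. Since $RV$ is a dilation of $\Phi$,
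\[
\big\|\Tr_E[\hat V\cdot\hat V^\dagger]-\Phi\big\|_\diamond\le(1+\|\hat V\|)\,\|\hat V-RV\|\le\eps/2 .
\]
We output the member of $\cC$ nearest to this map. For small $c_0$ the total failure probability, including the truncation of the probes, is at most $1/10$.

For $r=1$ we already query the isometry itself. In Lemma~\ref{lem:batch}, keep one counter and one junk register for the whole algorithm. If $N$ bounds the number of queries, all batches then share a single phase $R$, which may be taken uniform on the $(N+1)$-th roots of unity. Absorb this phase into the list, which now has $M(N+1)$ isometries. Choose each reference by least squares among the corresponding vectors $\psi_x$, so that \eqref{eq:ref} holds with $R'=1$. Then take $U=T=1$ and skip all calibrations. This removes every cost of order $r^2/\eps^4$, and the extra entropy $\log(N+1)=O(\log M+\ell)$ is harmless.
\end{proof}

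Combining Theorem~\ref{thm:main} with \eqref{eq:count} gives a statement about each individual ensemble.

\begin{cor}\label{cor:converse}
Fix $\eps\in(0,1/2)$. Every $2\eps$-separated ensemble of Choi rank at most $r$ with $\log M\ge d_A+r^2$ has $N(\cC,\eps)=\log M$, up to factors polylogarithmic in $d_Ad_Br$.
\end{cor}

For unitaries we can also match the dependence on $\eta$ in Theorem~\ref{thm:OG}. Define
\[
\Lambda(\cC)=\sup\frac{\log|\cC'|}{\eta}.
\]
The supremum is over $\eta\in(0,2]$ and over subsets $\cC'\subseteq\cC$ of at least three channels that have unitary representatives at pairwise distance at most $\eta$.

\begin{thm}[Unitary channels]\label{thm:unitary}
Let $\eps\in(0,1/2)$. Every class $\cC$ of $M$ unitary channels in dimension $d\ge2$ has $N(\cC,\eps)=\tO((\log M+d)/\eps)$. If $\cC$ is $2\eps$-separated and $M\ge3$, then
\[
\Omega\left(\frac{\Lambda(\cC)}{\log(d/\eps)}\right)\le N(\cC,\eps)\le\tO\left(\Lambda(\cC)+\frac d\eps\right).
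\]
\end{thm}

\begin{proof}
Let $\delta(V,V')=\min_{|\omega|=1}\|V-\omega V'\|$. The diamond distance of two unitary channels lies between $\delta$ and $2\delta$ \cite{HKOT}. For a separated ensemble, every admissible $\eta$ therefore exceeds $\eps$. The lower bound follows from Theorem~\ref{thm:OG} when $\eta<1/2$, and from \eqref{eq:count} otherwise.

For the upper bound we use the bootstrap of \cite{HKOT}. Run Theorem~\ref{thm:main} with $r=1$ and accuracy $1/96$ a total of $O(\log\ell)$ times, and select an output within $2/96$ of more than half of the outputs. This base learner has error at most $1/32$, except with probability $1/(10\ell)$. Applied to $\cC$, it returns $y_1$ with $\delta(V,V_{y_1})\le1/16$.

Suppose that $\delta(V,V_{y_j})\le1/(8m)$, where $m=2^j$. Let $\cC_j$ consist of the members within $\delta$-distance $1/(8m)$ of $V_{y_j}$. Choose their phases so that $W_x=V_{y_j}^\dagger V_x$ satisfies $\|W_x-I\|\le1/(8m)$. One use of $W^m$ costs $m$ queries. The base learner for the class $\{W_x^m\}_{x\in\cC_j}$ returns an index $y$ with $\|W^m-\omega W_y^m\|\le1/32$ for some phase $\omega$. Both matrices lie within $1/2$ of $I$, where the logarithm is $2$-Lipschitz by its power series. Also $|\omega-1|\le9/32$, so no eigenphase wraps around. Hence
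\[
\|m\log W-m\log W_y-(\log\omega)I\|\le1/16 .
\]
It follows that $\delta(V,V_y)\le1/(16m)$, and we set $y_{j+1}=y$. We stop at the first $j$ with $2^{-j}/4\le\eps$.

With $\cC_0=\cC$, the total cost is $\tO\big(\sum_j2^j(\log|\cC_j|+d)\big)$, where $\sum_j2^j=O(1/\eps)$. This proves the first claim. For the second, note that $2^j\log|\cC_j|\le2\Lambda(\cC)$ whenever $|\cC_j|\ge3$, and that there are at most $\ell$ stages.
\end{proof}

\begin{cor}[Continuous families]\label{cor:param}
Let $\cC$ be a possibly infinite class of Choi rank at most $r$, and let $m,L\ge2$. Suppose that for every $\xi\in(0,1)$ the class contains a $\xi$-net in diamond distance with at most $(L/\xi)^m$ elements. Then
\[
N(\cC,\eps)=\tO\left(\frac{m+d_A}{\eps^2}+\frac{r^2}{\eps^4}\right),
\]
and $N(\cC,\eps)=\tO((m+d)/\eps)$ if its members are unitary. Here $\tO$ also hides a factor $\log(mL)$.
\end{cor}

\begin{proof}
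Run the algorithm for a $\xi$-net with accuracy $\eps/2$, and let $N$ be its cost. This cost depends only logarithmically on $\xi$. So we can choose $\xi$ inverse polynomial in $mLd_Ar/\eps$ with $\xi\le\min\{\eps/2,1/(10N)\}$. Replacing the true channel by a nearest point of the net changes the output distribution by at most $N\xi\le1/10$.
\end{proof}

For example, circuits of $\mathsf G$ two-qubit gates on $n$ qubits have $m=O(\mathsf G)$ and $L=O(n\mathsf G)$. They can be learned with $\tO((\mathsf G+2^n)/\eps)$ queries. At fixed accuracy this improves on \cite{Zhao} once $\mathsf G$ exceeds a fixed polynomial in $n$.

Finally, the additive terms and the use of adaptivity cannot be avoided.

\begin{thm}[Limits to improvement]\label{thm:lower}
Let $d\ge2$ and $\eps\le1/100$.
\begin{enumerate}
\item[(a)] Some class of $O(d^2/\eps^2)$ isometries from $\C^d$ to $\C^{d+1}$ requires $\Omega(d/\eps^2)$ queries. Some class of $O(d^2/\eps^2)$ unitaries on $\C^d$ requires $\Omega(d/\eps)$ queries.
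\item[(b)] Some class with $d_A=d$, $d_B=2$, $r=2d$ and $M=2^{d-1}$ requires $\Omega(r^2/\eps^2)$ queries.
\item[(c)] For all sufficiently large $m$, some class of isometries with $d_A=d$ and $\log M=O(m+\log d)$ requires $\Omega(dm)$ queries if they are made in parallel.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

For any class of channels of bounded Choi rank, the input dimension enters the cost of diamond-distance learning only additively, up to polylogarithmic factors. Once the entropy of a separated ensemble exceeds $d_A+r^2$, it determines the query complexity at constant accuracy to within such factors. For separated ensembles of unitaries, the method of \cite{OG} captures the complexity at every accuracy, apart from polylogarithmic factors and a search cost of $d/\eps$.

The main remaining gap lies between $r^2/\eps^4$ in Theorem~\ref{thm:main} and $r^2/\eps^2$ in Theorem~\ref{thm:lower}(b). It arises because we calibrate the environment afresh in each of $\tO(\eps^{-2})$ batches. It would also be interesting to find the true power of the logarithm, and to identify classes for which the denoising step can be performed efficiently.

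\begin{thebibliography}{99}\small
\bibitem{OG} A. Oufkir and F. Girardi. Improved lower bounds for learning quantum channels in diamond distance. arXiv:2601.04180.
\bibitem{MB} A. A. Mele and L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.
\bibitem{CYZ} K. Chen, N. Yu and Z. Zhang. Quantum channel tomography and estimation by local test. arXiv:2512.13614.
\bibitem{CGO} K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.
\bibitem{HLY} E. He, Z. Li and Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.
\bibitem{CO} K. Chen and A. Oufkir. Quantum channel tomography: optimal bounds in the near-boundary regime. arXiv:2611.03639.
\bibitem{HW} A. W. Harrow and A. Winter. How many copies are needed for state discrimination? \emph{IEEE Trans. Inf. Theory} 58, 2012.
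\bibitem{YOPG} S. Yoshida, K. Okigami, P. M. Posta and D. Grinko. Optimal learning of covariant quantum states and channels. arXiv:2609.39280.
\bibitem{HH} Z. Honjani and M. Heidari. Query learning nearly Pauli sparse unitaries in diamond distance. arXiv:2604.00203.
\bibitem{Kothari} R. Kothari. An optimal quantum algorithm for the oracle identification problem. \emph{STACS}, 2014.
\bibitem{Zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro. Learning quantum states and unitaries of bounded gate complexity. arXiv:2310.19882.
\bibitem{HLS} E. He, Z. Li, N. Scully, S. Zhou and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.
\bibitem{Amsel} N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290.
\bibitem{GMZ} F. Girardi, F. A. Mele, H. Zhao, M. Fanizza and L. Lami. Random Stinespring superchannel: converting channel queries into dilation isometry queries. arXiv:2512.20599.
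\bibitem{Yoshida} S. Yoshida et al. Random dilation superchannel. arXiv:2512.21260.
\bibitem{SMM} L. Sheridan, D. Maslov and M. Mosca. Approximating fractional time quantum evolution. \emph{J. Phys. A} 42, 2009.
\bibitem{TW} E. Tang and J. Wright. Are controlled unitaries helpful? arXiv:2508.00055.
\bibitem{CW} A. M. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.} 12, 2012.
\bibitem{HP} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. \emph{NIPS}, 2014.
\bibitem{Stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{MW} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 2000.
\bibitem{HKOT} J. Haah, R. Kothari, R. O'Donnell and E. Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS}, 2023.
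\bibitem{Cheng} C. Cheng. Simulating the quantum switch and Stinespring dilation with quantum circuits is too inefficient to be possible. arXiv:2611.10615.
\bibitem{Goldin} E. Goldin. On random purifications of isometries and channels. arXiv:2611.04573.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{RS} O. Regev and L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. \emph{ICALP}, 2008.
\bibitem{CWZ} K. Chen, Q. Wang and Z. Zhang. Strict hierarchy for quantum channel certification to unitary. arXiv:2604.26900.
\end{thebibliography}

\appendix

\section{Proofs of the Gaussian lemmas}\label{app:gauss}

In this appendix $\langle X,Y\rangle=\re\Tr X^\dagger Y$. A projector $\Pi$ of rank $k$ satisfies $\E e^{\|\Pi g\|^2/2}=2^k$. By Jensen's inequality, any $M'$ projectors of rank at most $k$ therefore satisfy
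\begin{equation}\label{eq:max}
\E\max_x\|\Pi_xg\|^2\le2(k+\log M').
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ls}}

Let $\theta'\in\Theta$ be nearest to $\theta$, and put $a=\|\theta'-\theta\|_2$ and $u=\|\hat\theta-\theta\|_2$. Enlarge each of the given subspaces by $\theta'$, and let $\zeta$ be the largest norm of the projection of $g$ onto an enlarged subspace. The definition of $\hat\theta$ gives
\[
u^2-a^2\le2\langle g,\hat\theta-\theta'\rangle/\lambda\le2\zeta(u+a)/\lambda .
\]
Hence $u\le a+2\zeta/\lambda$, and \eqref{eq:max} bounds $\E\zeta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:container}}

\textbf{The map.} Put $\rho^2=\nu^{-1/3}Ks$. Let $\cK$ be the convex hull of the matrices of Frobenius norm at most $\rho$ whose $s$ columns all lie in one and the same $L_x$. Let $f$ be the Euclidean projection onto $\cK$. It is $1$-Lipschitz, and it is the gradient of the convex function $\frac12\|Y\|_2^2-\frac12\dist(Y,\cK)^2$. Its real Jacobian $f'(Y)$ therefore exists almost everywhere, is symmetric, and lies between $0$ and $I$. For $u\in H$ define
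\[
u^\dagger Ju=\frac1{2s}\sum_{a=1}^s\Big(\big\langle ue_a^{\mathsf T},f'(Y)[ue_a^{\mathsf T}]\big\rangle+\big\langle iue_a^{\mathsf T},f'(Y)[iue_a^{\mathsf T}]\big\rangle\Big).
\]
The right-hand side is a real quadratic form invariant under $u\mapsto iu$. It thus defines a Hermitian operator $J$ on $H$, with $0\le J\le I$. Let $C$ be the span of the eigenvectors of $J$ with eigenvalue above $1/2$. Then
\begin{equation}\label{eq:round}
\dim C\le2\Tr J,\qquad\Pi_C^\perp\le2(I-J).
\end{equation}

\noindent\textbf{Stein's identity.} Diagonalise $\Sigma=\sum_j\sigma_ju_ju_j^\dagger$. We can write
\[
X=\sum_{j,a}\sqrt{\sigma_j/2}\,(\xi_{ja}+i\xi'_{ja})\,u_je_a^{\mathsf T}
\]
with independent standard real Gaussians $\xi_{ja},\xi'_{ja}$. The same holds for $G$ with all $\sigma_j=1$. Since $f$ is Lipschitz and $Y$ has a density, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
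\E\langle X,f(Y)\rangle=s\,\E\Tr\Sigma J,\qquad\E\langle G,f(Y)\rangle=s\,\E\Tr J .
\end{equation}

\noindent\textbf{The dimension.} The matrices with columns in $L_x$ form a space of dimension at most $\nu Ks$, and $\log M\le\nu Ks$. So \eqref{eq:max} gives
\begin{equation}\label{eq:width}
\E\langle G,f(Y)\rangle\le\rho\,\E\max_x\|\Pi_{L_x}G\|_2\le2\rho\sqrt{\nu Ks}=2\nu^{1/3}Ks .
\end{equation}
With \eqref{eq:round} and \eqref{eq:stein}, this proves $\E\dim C\le4\nu^{1/3}K$.

\medskip\noindent\textbf{The missed weight.} Let $x$ attain the minimum in the hypothesis. Let $Z$ be the projection of $\Pi_{L_x}X$ onto the ball of radius $\rho/2$. Then $2Z\in\cK$, and $Z$ is independent of $G$. We have $(a-\rho/2)_+\le a^2/(2\rho)$ for $a\ge0$, and $\E\|X\|_2^4\le2(\E\|X\|_2^2)^2$. Hence
\[
\E\|X-Z\|_2^2\le32\nu^2Ks+\frac{2(32Ks)^2}{4\rho^2}=O(\nu^{1/3}Ks).
\]
Write $f$ for $f(Y)$. The variational inequality for the projection reads $\langle2Z-f,X+G-f\rangle\le0$. Taking expectations gives $\E\langle2Z-f,X-f\rangle\le\E\langle G,f\rangle$. Since $2Z-f=X+(X-f)-2(X-Z)$, we also have
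\[
\langle2Z-f,X-f\rangle\ge\langle X,X-f\rangle-\|X-Z\|_2^2 .
\]
Combining these bounds with \eqref{eq:stein} and \eqref{eq:width} yields
\[
s\,\E\Tr\Sigma(I-J)=\E\langle X,X-f\rangle\le\E\langle G,f\rangle+\E\|X-Z\|_2^2=O(\nu^{1/3}Ks).
\]
The second inequality in \eqref{eq:round} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:align}}\label{app:align}

We run a version of the bootstrap of \cite{HKOT} in which exceptional directions accumulate only additively. Fix a unitary polar factor $W_x$ of each $\Gamma_x$. By \eqref{eq:avg},
\begin{equation}\label{eq:polar}
\|\Gamma-W\|_1=K-\|\Gamma\|_1\le\alpha K,\qquad\|W-I\|_2^2=2\Tr(I-\re W)\le4\alpha K .
\end{equation}
Let $j_*$ be the least integer with $2^{-j_*}\le\nu\tau/2$. Then $j_*=O(\ell+\log(1/c_0))$, so $401j_*\nu\le\nu^{1/3}$ for small $c_0$. We construct unitaries $Q_0=I,Q_1,\dots,Q_{j_*}$ and track
\[
k_j=\rk_{2^{-j}}(Q_j^\dagger W-I).
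\]
By \eqref{eq:polar}, $k_0\le4\alpha K$.

For $j<j_*$ put $m=2^j<2/(\nu\tau)$ and $X=Q_j^\dagger W$. The matrix $(Q_j^\dagger\Gamma)^m-X^m$ has trace norm at most $m\alpha K$ and operator norm at most $2$. Its Frobenius norm is therefore at most $\sqrt{2m\alpha K}\le\nu\sqrt K$.

Apply Lemma~\ref{lem:product} with $p(z)=z^m$ and $Y=\lambda I$, where $\lambda^2K=8(2+\log M)/\nu^3$. We obtain $\hat P+G/\lambda$, and $\|\hat P-X^m\|_2\le2\nu\sqrt K$ except with probability $\nu$. Let $\hat\theta$ be the nearest of the $M$ unitaries $(Q_j^\dagger W_x)^m$. By Lemma~\ref{lem:ls} and Markov's inequality, except with a further probability $\nu$,
\[
\|\hat\theta-X^m\|_2\le5\nu\sqrt K .
\]

On the unit circle define $\chi(e^{i\vartheta})=\exp\big(i\arcsin(\sin\vartheta)/m\big)$. This function is $(2/m)$-Lipschitz, and $\chi(z^m)=z$ whenever $|z-1|\le1/m$. The latter property shows that $X-\chi(X^m)$ has rank at most $k_j$. The former gives
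\[
\|\chi(X^m)-\chi(\hat\theta)\|_2\le10\nu\sqrt K/m ,
\]
as one sees by comparing matrix elements between eigenbases of the unitaries $X^m$ and $\hat\theta$. Set $Q_{j+1}=Q_j\chi(\hat\theta)$. By \eqref{eq:weyl},
\[
k_{j+1}=\rk_{1/(2m)}\big(X-\chi(\hat\theta)\big)\le k_j+400\nu^2K .
\]

Finally take $Q=Q_{j_*}$. By \eqref{eq:weyl} and \eqref{eq:polar},
\[
\rk_{\nu\tau}(I-Q^\dagger\Gamma)\le k_{j_*}+\frac{2\alpha K}{\nu\tau}\le401j_*\nu^2K\le\nu K .
\]
The failure probability is at most $2j_*\nu\le\nu^{1/3}$. Each of the $j_*$ calls to Lemma~\ref{lem:product} has degree $\tO(\eps^{-2})$ and $\|Y\|_2^2=\tO(\log M)$, which gives the stated cost. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We purify the algorithm, and write $P_j$ for the projector onto $\ket j$ in the query register.

\subsection{The input dimension}

Let $V_{j,z,w}$ fix $\ket i$ for $i\ne j$ and send $\ket j$ to $z\ket j+w\ket{d+1}$. The final vector $\phi_j(z,w)$ of the algorithm is a polynomial in $(z,w)$, and $\phi_0=\phi_j(1,0)$ does not depend on $j$. Let $\phi_0^t$ be the state before query $t$ when $(z,w)=(1,0)$. Choose $j$ with $\sum_t\|P_j\phi_0^t\|^2\le N/d$.

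Following Regev and Schiff \cite{RS} (see also \cite{CWZ}), compare this run with the unnormalised run at $(z,w)=(1-c,0)$, where $0<c<1$. A query changes their difference $e$ into $(I-P_j)e+(1-c)P_je-cP_j\phi_0^t$. By convexity, $\|e\|^2$ grows by at most $c\|P_j\phi_0^t\|^2$. Hence $\|\phi_j(1-c,0)-\phi_0\|^2\le cN/d$.

Suppose that $(z,w)$ is random on the unit sphere of $\C^2$, and that $\E p(z,w)=p(1-c,0)$ for every polynomial $p$. Then
\begin{equation}\label{eq:mean}
\E\|\phi_j(z,w)-\phi_0\|^2=2-2\re\langle\phi_0|\phi_j(1-c,0)\rangle\le2\sqrt{cN/d}.
\end{equation}
We use two such distributions.
\begin{itemize}
\item For isometries, take $c=4\eps^2$ and $z=1-c$, and give $w$ a uniform phase. The diamond distance from $V_{j,1,0}$ is at least $2|w|\ge4\eps$.
\item For unitaries, take $c=40\eps$ and $w=0$, and draw $z$ from the Poisson kernel at the point $1-c$. Its density with respect to the uniform distribution is at most $2/c$. So the diamond distance $|z-1|$ is at least $4\eps$ with probability at least $9/10$.
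\end{itemize}
In each case, round $(z,w)$ to a grid of mesh $\eps^2/(100d)$ on its circle. The class consists of the grid points for all $j$, together with $V_{j,1,0}$. We may assume $N\le d/\eps^2$, so rounding moves the final vector by at most $1/100$.

The estimate is within $\eps$ of $V_{j,1,0}$ with probability at least $2/3$ when that is the true channel, and with probability at most $1/3+1/10$ under the random alternative. So the left-hand side of \eqref{eq:mean} is at least $1/25$, and $N=\Omega(d/c)$. This proves (a).

\subsection{The Choi rank}

Put $n=d-1$ and $\eta=10\eps$, and label the input basis by $0,\dots,n$. For $v\in\{\pm n^{-1/2}\}^n$, write $\ket v=\sum_{j=1}^nv_j\ket j$. Let $\Phi_v$ output the result of the two-outcome measurement
\[
E_\pm^v=\tfrac12\Big(I\pm\eta\big(\ket0\bra v+\ket v\bra0\big)\Big).
\]
Its Choi rank is $2d$, and $\|\Phi_v-\Phi_{v'}\|_\diamond\ge\eta\|v-v'\|$. After rounding to the class, a successful learner gets at most a fraction $1/100$ of the signs wrong. For uniform $v$ the expected fraction of wrong signs is thus below $0.35$. As in Assouad's lemma, the trace distance between the final states for $v$ and $v'$ is then at least $0.3$ on average. The average is over uniform $v$ and $j\in[n]$, and $v'$ is $v$ with sign $j$ reversed.

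Fix such a pair and order the basis so that $j$ comes last. For each outcome, factor the effect as
\[
E=\begin{pmatrix}E_0&b\\ b^{\mathsf T}&1/2\end{pmatrix}=X^{\mathsf T}X,\qquad
X=\begin{pmatrix}E_0^{1/2}&E_0^{-1/2}b\\0&\sqrt{1/2-b^{\mathsf T}E_0^{-1}b}\end{pmatrix}.
\]
Passing from $v$ to $v'$ leaves $E_0$ unchanged and moves $b$ by $\eta/\sqrt n$. Since $E\ge I/4$, the last column of $X$ moves by $O(\eta/\sqrt n)$, and the other columns do not move. The dilations $V=\sum_\pm\ket\pm_B\otimes\ket\pm\otimes X_\pm$ and $V'$ are thus real isometries that agree on every basis vector except $\ket j$. It follows that
\[
I-V^\dagger V'=c\,\ket j\bra j,\qquad c=\tfrac12\|(V-V')\ket j\|^2=O(\eps^2/n).
\]

Let $n_j(v)$ be the sum, over the $N$ queries to $\Phi_v$, of the weight of $P_j$ just before the query. It does not depend on the choice of dilation, and $\sum_jn_j(v)\le N$. Each query changes the overlap of the two purified runs $\phi,\phi'$ by at most $c\|P_j\phi\|\|P_j\phi'\|$. So the squared final trace distance is at most $c\,(n_j(v)+n_j(v'))$. Averaging gives $0.09\le O(\eps^2N/n^2)$, which proves (b).

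\subsection{Parallel queries}

Take $e^{\Theta(m)}$ unit vectors $u\in\C^m$ whose projectors are pairwise more than $1$ apart in trace norm. Let $V_{j,u}$ send $\ket j$ to $\ket j\otimes u$, and every other $\ket i$ to $\ket i\otimes\ket0$.

A parallel algorithm uses one input state for the whole class. For some $j$, the expected number of its $N$ query registers found in $\ket j$ is at most $N/d$. Project the input onto the space where this number is at most $n=\lfloor100N/d\rfloor$, and renormalise. This changes the state by at most $1/10$ in trace distance.

For this $j$, the output is now a polynomial of degree at most $n$ in $u$. It therefore lies in a fixed space of dimension at most $\binom{n+m}{m}$. The learner still identifies $u$ with probability above $1/2$, so $\binom{n+m}{m}\ge\frac12e^{\Omega(m)}$. This forces $n=\Omega(m)$, hence $N=\Omega(dm)$, and proves (c). \qed

\end{document}
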